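# The exact clustering threshold in the Gaussian mixture block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian mixture block model of Li and Schramm, each of $n$ vertices has a hidden vector drawn from a mixture of two spherical Gaussians in $\mathbb R^d$, and two vertices are adjacent when their inner product is large. The edges remain dependent after conditioning on the communities, and the threshold for clustering has been unknown.

We determine the limiting optimal clustering error for sparse graphs of diverging degree, in every dimension above $\mathrm{polylog}\,n$. The phase transition occurs when the *sum* of two signal-to-noise ratios equals one. The first is the Kesten–Stigum ratio of the matching stochastic block model, and the second measures the strength of the latent geometry. At edge density $p$ and dimension $d\gg np\log(1/p)$, the threshold is exactly the Kesten–Stigum threshold, which proves a sharp form of a prediction of Li and Schramm. In lower dimensions the geometry makes clustering possible strictly below it. For $p\le\log^{-2}n$, polynomial-time algorithms come arbitrarily close to the optimal error.

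## 1 Introduction

A random graph model is most useful as a benchmark when we know the best accuracy that any algorithm can reach on it. The two-community stochastic block model (SBM) is such a benchmark. Clustering better than chance is possible exactly above the Kesten–Stigum threshold [DKMZ11, MNS15, Mas14, MNS18], and for large degrees the optimal performance is described by a scalar fixed-point equation [DAM17, LM19]. These results rely on the edges being independent given the communities.

Networks formed by similarity of features do not have this property. Li and Schramm [LS23] proposed the high-dimensional *Gaussian mixture block model* (GMBM) as a benchmark for such networks. They showed that spectral clustering succeeds when the dimension is well below the average degree and the communities are well separated. Their first open problem is to determine the information-computation landscape of the model. In particular, they predicted that once the dimension exceeds the average degree, the clustering threshold should agree, at least approximately, with that of the SBM.

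The difficulty lies in a wide intermediate range of dimensions. In a random geometric graph, the latent vectors cannot be recovered once $d\gg np\log(1/p)$ [MZ24], but the dependence they create remains detectable until $d$ is about $(np\log(1/p))^3$ [BDER16, LMSY22]. In between, one can neither estimate the geometry and remove it, nor replace it by independent noise. This paper solves the clustering problem in that range and on both sides of it.

### 1.1 Our results

**Definition 1.1** (Gaussian mixture block model [LS23]). Draw independent uniform labels $x_1,\dots,x_n\in\{\pm1\}$ and, given these, independent vectors $u_i\sim\mathcal N(\mu x_ie_1,\frac1dI_d)$. The graph $G\sim\mathbf G_{n,d}(p,\mu)$ has an edge $ij$ exactly when $\langle u_i,u_j\rangle\ge\tau$, where $\tau$ is chosen to make the edge probability $p$.

**Problem 1.2** (Clustering). Given $G$ and the parameters, output $\hat x\in\{\pm1\}^n$ so as to minimize
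$$\mathrm{err}(\hat x)=\mathbb E\min_{\pm}\tfrac1n\,|\{i:\hat x_i\ne\pm x_i\}|.$$

**Two signal-to-noise ratios.** Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. Put $t=\bar\Phi^{-1}(p)$ and $J=\varphi(t)^2/(p(1-p))$. This is the Fisher information of one edge, and $J\sim2p\log(1/p)$ as $p\to0$. Define
$$\lambda_c=\mu^2\sqrt{nJd},\qquad \lambda_g=\sqrt{nJ/d},\qquad \lambda=\lambda_c+\lambda_g,\qquad \rho=\frac{\lambda_c}{\lambda}=\frac{d\mu^2}{1+d\mu^2}.$$
To first order, the edge probabilities within and across communities are $p\pm\varphi(t)\mu^2\sqrt d$. The SBM with these probabilities has its Kesten–Stigum threshold at $\lambda_c=1$. The quantity $\lambda_g$ is the corresponding ratio for a single coordinate of the latent noise.

Throughout the paper we assume
$$p\le\tfrac12,\qquad np\to\infty,\qquad d\ge\log^{16}n,\qquad \mu^2\sqrt{d\log(1/p)}\to0. \tag{1}$$
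The last condition says that $\lambda_c\ll\sqrt{np}$, so it is automatic near the threshold. We also assume that $\lambda\to\lambda_\infty\in[0,\infty]$ and $\rho\to\rho_\infty\in[0,1]$.

**A scalar problem.** Let $v=\sqrt\rho\,x+\sqrt{1-\rho}\,z$, where $x$ is a uniform sign, and suppose we observe $\sqrt\gamma\,v+Z$. Here $z,Z$ are independent standard Gaussians. Set
$$F(\gamma)=\mathbb E\big[\mathbb E[v\mid\sqrt\gamma v+Z]^2\big],\qquad \mathcal E(\gamma)=\bar\Phi\left(\sqrt{\frac{\rho\gamma}{1+(1-\rho)\gamma}}\right).$$
Thus $1-F(\gamma)$ is the least mean squared error for $v$, and $\mathcal E(\gamma)$ is the least error probability for $x$. Let $\gamma_*$ be the largest solution of
$$\gamma=\lambda^2F(\gamma).$$
In the statements below, $F$, $\mathcal E$ and $\gamma_*$ are evaluated at $(\lambda_\infty,\rho_\infty)$, with $\gamma_*=\infty$ if $\lambda_\infty=\infty$.

**Theorem 1.3** (Optimal clustering error). *Assume (1) and $\min\{p,n/d\}\to0$. Then*
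$$\lim_{n\to\infty}\ \inf_{\hat x}\ \mathrm{err}(\hat x)=\mathcal E(\gamma_*),$$
*where the infimum is over all estimators.*

**Theorem 1.4** (Polynomial time suffices). *Assume (1), and that $p\le\log^{-2}n$ or $d\gg np\log(1/p)$. For every $\eta>0$ there is a polynomial-time algorithm with $\mathrm{err}(\hat x)\le\mathcal E(\gamma_*)+\eta+o(1)$.*

The exponent in the running time depends on $\eta$, $\lambda_\infty$ and $\rho_\infty$.

**Corollary 1.5** (Thresholds). *Under the hypotheses of Theorem 1.3:*

1. *A limiting error below $1/2$ is achievable if and only if $\lim(\lambda_c+\lambda_g)>1$ and $\lim d\mu^2>0$.*
2. *A vanishing error is achievable if and only if $\lambda_c\to\infty$ and $d\mu^2\to\infty$.*

For sparse graphs this gives the following phase diagram.

| Dimension | Clustering beats chance if and only if |
|---|---|
| $d\gg np\log(1/p)$ | $\lim\lambda_c>1$ |
| $d\sim 2c\,np\log(1/p)$ with $c>1$ | $\lim\lambda_c>1-c^{-1/2}$ |
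| $d\le 2np\log(1/p)$ | $\lim d\mu^2>0$ |

The first row also holds for dense graphs. There the optimal error is $\bar\Phi(\sqrt{\gamma_*})$, where $\gamma_*=\lambda_c^2\,\mathbb E\tanh(\gamma_*+\sqrt{\gamma_*}Z)$, the fixed-point equation of the SBM. So the prediction of [LS23] holds with the exact constant once $d\gg np$ is read as $d\gg np\log(1/p)$. The other two rows show that this logarithm is necessary: there one can cluster the GMBM at parameters where the matching SBM cannot be clustered.

### 1.2 Related work

**The Gaussian mixture block model.** Li and Schramm [LS23] obtain vanishing error when $d\ll np$ and $d^{-1/2}\ll\mu\ll d^{-1/4}$, with polylogarithmic slack in each inequality. Fernandez and Zhu [FZ26] recover all labels by a semidefinite program when $\lambda_c^2$ and $d\mu^2$ are at least $C\log n$ and the separation is not too large. They also show that exact recovery fails at very large separation. The lower bound for clustering in [LS23] is inherited from the setting in which the $u_i$ are observed [Nda22]. For $d\ge n$ it applies when $\lambda_c\lesssim\sqrt J$, far below the threshold in a sparse graph.

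**Detecting and recovering geometry.** Du, Mao, Sun, Wu and Xu [DMS+26a, DMS+26b] prove that spherical geometric graphs of polynomial degree are indistinguishable from Erdős–Rényi graphs when $d\gg(np\log(1/p))^3$. Like them and [LMSY22], we study the neighborhood of one new vertex. Our argument must also work where such indistinguishability is false. For recovery of the latent vectors, see [LS23, MZ24, FZ26, MM26].

**Low-rank estimation.** The equation $\gamma=\lambda^2F(\gamma)$, and the role of the Fisher information, are known for rank-one matrices observed through independent noise [KXZ16, DAM17, LM19]. Barbier, Ko and Rahman [BKR24] extend the mutual information formula to slowly growing rank. Here the rank is arbitrary and there is no independent noise, since $G$ is a deterministic function of the latent vectors.

**Techniques.** We use the pinning lemma [Mon08, RT12, CKPZ18], and our "ghost vertex" argument is modeled on its proof. Differentiating a discontinuous functional by Gaussian integration by parts is an idea from Malliavin calculus [FLL+99], as is our route to a central limit theorem [NP09]. The algorithm combines self-avoiding walks [Mas14], color coding [AYZ95, HS17], leave-out refinement [MNS16], and the Bayes denoisers of approximate message passing [BM11].

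### 1.3 Directions for future research

1. *Dense graphs.* Our results do not cover constant $p$ with $d=O(n)$, and we expect a different formula when $d\asymp n$. When $p\to0$ more slowly than $\log^{-2}n$ and $d=O(np\log(1/p))$, our optimal estimator takes time $2^{o(n)}$.
2. *Testing and bounded degree.* Our lower bound concerns estimation and needs $np\to\infty$. It does not give contiguity to the one-community model.
3. *Richer mixtures.* With more components, the analogue of $F$ need not be concave. It would be interesting to know how the geometry changes the computational gaps conjectured for the SBM.

## 2 Technical overview

After rescaling, vertex $i$ has a *community coordinate* $v_i$, distributed as $v$ above, and a standard Gaussian *nuisance vector* $g_i\in\mathbb R^{d-1}$. Consider a new vertex with coordinates $(s,g)$ and adjacency row $R$. For a vector $y$ indexed by the old vertices, define its *field*
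$$h(y)=\frac{1}{\sqrt{np(1-p)}}\sum_jy_j(R_j-p).$$

**The likelihood of one row.** Suppose all the old latent vectors are revealed. Then $R$ tells us which cell of a hyperplane arrangement contains $g$, and changing $s$ translates the hyperplanes. Only $O(np)$ of them pass near $g$. Near the threshold $np\ll d$, so we can construct a vector field on $\mathbb R^{d-1}$ that follows all of them at once. Integration by parts then shows that the likelihood ratio of $s$ against $0$ is approximately $\exp(\lambda sh(v)-\lambda^2s^2/2)$, just as for independent edges.

**Ghost vertices.** This does not yet give a cavity equation. Even when $s=0$, the new row carries information about the old nuisance vectors, and hence, in combination with the old graph, about $v$.

To control this effect we give the statistician extra vertices, called *ghosts*, whose community coordinate is zero. A rounded version of $v$ has entropy $O(n)$. Therefore, among $Kn$ successive ghosts, some ghost reveals only $O(1/K)$ new information about it. We stop just before that ghost. A row with $s=0$ is now nearly independent of $v$ given the data, and the cavity calculation closes. We never need to describe the posterior of the nuisance vectors. The number $K$ can tend to infinity slowly, because the analysis of one row only needs $Knp\ll d$.

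**The algorithm.** If $y$ is computed without looking at vertex $i$, the field at $i$ is approximately a constant plus
$$\lambda\alpha v_i+\langle\beta,g_i\rangle+\sigma Z.$$
Here $\alpha$ is the overlap of $y$ with $v$, $\beta$ is its scaled overlap with the nuisance coordinates, and $\sigma$ is its normalized length. One step of power iteration multiplies $\alpha$ by $\lambda$ and $\beta$ by only $\lambda_g$. When $\lambda>\max\{1,\lambda_g\}$, the community coordinate therefore emerges after $O(\log n)$ steps. Constantly many nonlinear steps then approach the fixed point $\gamma_*$.

## 3 Preliminaries and notation

Constants $C$ do not depend on $n$. For matrices, $\|\cdot\|$ is the operator norm. We write $o_P$ for smallness in probability. Put $T=1+t$. Standard tail estimates give
$$T^2\asymp\log(1/p)\le\log n,\qquad \varphi(t)\asymp pT,\qquad J\asymp pT^2.$$
Shifting $t$ by $O(1/T)$ changes $\varphi(t)$ and $\bar\Phi(t)$ by bounded factors, and shifting it by $o(1/T)$ changes them by factors $1+o(1)$.

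If $\mathbf Z$ is an $M\times D$ standard Gaussian matrix and $r=(\sqrt M+u)/\sqrt D$, then with probability at least $1-2e^{-u^2}$ [Ver18, Theorem 4.6.1],
$$\|\mathbf Z\mathbf Z^\top/D-I\|\le C(r+r^2). \tag{2}$$

**Gaussian integration by parts.** For a Lipschitz vector field $W$ of a standard Gaussian vector $g$, put $\nabla^*W=\langle W,g\rangle-\operatorname{div}W$. For bounded Lipschitz $f$ we have [Nua06, Section 1.3]
$$\mathbb E[f\,\nabla^*W]=\mathbb E\langle\nabla f,W\rangle,\qquad \nabla^*(fW)=f\,\nabla^*W-\langle\nabla f,W\rangle,\qquad \mathbb E(\nabla^*W)^2\le\mathbb E\|W\|^2+\mathbb E\|\nabla W\|_F^2. \tag{3}$$

**The scalar problem.** For $\rho=1$, the concavity below appears in [DAM17].

**Lemma 3.1.** *The function $F$ is increasing and strictly concave, with $F(0)=0$, $F'(0)=1$ and $F(\gamma)\ge\gamma/(1+\gamma)$. The function $\mathcal E$ is convex and nonincreasing. Consequently $\gamma_*=0$ if $\lambda\le1$, and $\gamma_*\ge\lambda^2-1$ otherwise.*

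*Proof.* The least mean squared error for a uniform sign is
$$M(\gamma)=\mathbb E[1-\tanh(\gamma+\sqrt\gamma Z)]=e^{-\gamma/2}\,\mathbb E\operatorname{sech}(\sqrt\gamma Z)=\mathbb E\,e^{-\gamma(1+\xi^2)/2},$$
where $\xi$ has characteristic function $\operatorname{sech}$. So $M$ is decreasing and strictly convex, with $M'(0)=-1$. With $c=1-\rho$, conditioning on $x$ gives
$$1-F(\gamma)=\frac c{1+c\gamma}+\frac\rho{(1+c\gamma)^2}\,M\Big(\frac{\rho\gamma}{1+c\gamma}\Big).$$
The argument of $M$ is concave and nondecreasing, and products of nonnegative convex nonincreasing functions are convex. This gives the shape of $F$, and differentiating gives $F'(0)=1$. The lower bound on $F$ comes from the best linear estimator. Finally, $u\mapsto\bar\Phi(\sqrt u)$ is convex and decreasing, which gives the claim about $\mathcal E$. ∎

## 4 Proofs of the main results

### 4.1 Separating the community coordinate

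Put $D=d-1$ and write $\sqrt d\,u_i=(\sqrt{1+d\mu^2}\,v_i,\ g_i)$. Then $v_i=\sqrt\rho\,x_i+\sqrt{1-\rho}\,z_i$ and $g_i\sim\mathcal N(0,I_D)$ are independent. The edge $ij$ is present exactly when
$$\epsilon v_iv_j+\langle g_i,g_j\rangle/\sqrt D\ge t_*,\qquad\text{where}\quad \epsilon=(1+d\mu^2)/\sqrt D,\quad t_*=d\tau/\sqrt D.$$
Changing them by a factor $1+o(1)$, we take $\lambda=\epsilon\sqrt{nJ}$ and $\lambda_g=\sqrt{nJ/D}=(1-\rho)\lambda$ from now on.

**Until Section 4.8 we assume $\lambda_\infty<\infty$** and the hypotheses of Theorem 1.3. Passing to a subsequence, we assume that $p$ converges. Set $\iota=0$ if $\lambda_g\to0$ and $\iota=1$ otherwise. If $\iota=1$ then $d=O(n)$, so $p\to0$. With $\Delta=(nJ)^{-1/2}+\log^2n/\sqrt D$, in both cases
$$npT^2=O(D),\qquad np=o(D),\qquad T\Delta\to0,\qquad \lambda_gT^2\Delta\to0. \tag{4}$$

A *ghost* is an additional vertex with $v_j=0$ and its own independent Gaussian $g_j$, joined to other vertices by the same rule. The original vertices are *real*. Fix a constant $K\ge2$ and a prescribed *old set* of at most $n$ real vertices and at most $Kn$ ghosts. Constants may depend on $K$, and all estimates are uniform over such sets.

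Put $\hat g_j=g_j/\|g_j\|$. A new vertex with coordinates $(s,g)$ has adjacency row
$$R_j=\mathbf 1[w_j\ge b_j(s)],\qquad w_j=\langle g,\hat g_j\rangle,\qquad b_j(s)=(t_*-\epsilon sv_j)\sqrt D/\|g_j\|.$$
We write $\mathbb E_s$ for expectation over $g$, with $s$ and the old set fixed. Each $w_j$ is standard Gaussian.

Let $\Gamma$ and $\Gamma^{(2)}$ have zero diagonals and off-diagonal entries $\langle\hat g_j,\hat g_k\rangle$ and $\langle\hat g_j,\hat g_k\rangle^2-1/D$. A vertex is *typical* if $|\|g_j\|-\sqrt D|\le\log n$ and, when it is real, $|z_j|\le\log n$. The old set is *regular* if all its vertices are typical, $\sum v_j^2\le2n$, $\sum v_j^4\le4n$, and
$$\max_{j,k}|\Gamma_{jk}|\le\frac{\log n}{\sqrt D},\qquad J\|\Gamma\|\le C\lambda_g,\qquad \|\Gamma^{(2)}\|\le\frac n{D\log^2n}.$$
Subsets of a regular set are regular.

**Lemma 4.1.** *The old set is regular with high probability. On a regular set, $\Delta_j:=b_j(s)-t=O(\Delta)$, uniformly for $|s|\le K+\sqrt{1-\rho}\log n$.*

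*Proof.* A vertex is atypical with probability $n^{-\omega(1)}$. All regularity conditions but the last follow from standard concentration and (2).

The off-diagonal entries of $\Gamma^{(2)}$ have mean zero given either endpoint and fourth moment $O(D^{-4})$. Moreover,
$$\mathbb E[\Gamma^{(2)}_{12}\Gamma^{(2)}_{23}\mid g_1,g_3]=\tfrac2{D(D+2)}\Gamma^{(2)}_{13}.$$
Hence $\mathbb E\operatorname{tr}(\Gamma^{(2)})^4=O(n^3D^{-4}+n^4D^{-6})$, and Markov's inequality gives the last condition.

Since $\epsilon(1-\rho)=D^{-1/2}$, typical vertices satisfy $|\epsilon sv_j|+T\,|\sqrt D/\|g_j\|-1|=O(\Delta)$. It remains to show $t_*=t+O(\Delta)$. The edge probability at a threshold $t'$ is $\mathbb E\,\bar\Phi((t'-\epsilon v_1v_2)\sqrt D/\|g_2\|)$. For $t'=t+C\Delta$ with $C$ large, this is at most $\bar\Phi(t+\Delta)+n^{-\omega(1)}<p$. For $t'=t-C\Delta$ it similarly exceeds $p$. ∎

For a vector $y$ on the old set, define
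$$\alpha(y)=\frac{\langle y,v\rangle}n,\qquad \sigma(y)=\frac{\|y\|}{\sqrt n},\qquad \beta(y)=\iota\sqrt{\frac Jn}\sum_jy_j\hat g_j,$$
$$\bar h(y)=\mathbb E_0h(y),\qquad X(y)=h(y)-\mathbb E_sh(y).$$
On a regular set, $|\alpha|+\|\beta\|\le C\sigma$. The mean value theorem gives $\mathbb E_sR_j-\mathbb E_0R_j=(1+o(1))\varphi(t)\epsilon sv_j$ uniformly, so
$$\mathbb E_sh(y)=\bar h(y)+\lambda s\big(\alpha(y)+o(\sigma(y))\big). \tag{5}$$

Suppose $y$ is supported on the real vertices, has independent centered entries of bounded variance, and is independent of the $g_j$. Then
$$\bar h(y)=o_P(1),\qquad \|\beta(y)\|=o_P(1). \tag{6}$$
Indeed, given $g_j$ of typical lengths, we have $\mathbb E_0R_j-p=o(p)$, and the two second moments are $o(p)$ and $O(\iota J)$.

### 4.2 Covariances within a row

Call $y$ *balanced* if $\sigma(y)\le K$ and $|\sum_jy_j|\le Kn/\log n$. Call a function *local* if it is bounded by $C$ and vanishes on $(-\infty,t-C/T)$. For a standard Gaussian $w$, let $c_k(f)=\mathbb E[f(w)\mathrm{He}_k(w)]$, where $\mathrm{He}_k$ is the monic Hermite polynomial. Local functions have $c_k(f)=O(pT^k)$ for $k\le3$.

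**Lemma 4.2.** *The following hold on a regular set, uniformly for $s$ as in Lemma 4.1.*

*(a) If the $f_j$ are uniformly local and $\sigma(y)=O(1)$, then the variance of $\sum_jy_jf_j(w_j)$ is both $o(n^2p^2)$ and $O(npT^2)$.*

*(b) If $f$ is local, $f_j=f(\cdot-\Delta_j)$, and $y$ is balanced, then*
$$\sum_j\frac{y_j(f_j(w_j)-\mathbb Ef_j(w_j))}{\sqrt{np(1-p)}}=\frac{c_1(f)}{\varphi(t)}\langle\beta(y),g\rangle+r,$$
*where $\mathbb E_sr^2\le\sigma(y)^2\,\dfrac{\operatorname{Var}f(w)}{p(1-p)}+o(1)$ and $\iota\,\|\mathbb E_s[rg]\|=o(1)$.*

*Proof.* Expand the bivariate Gaussian density at $(a,b)$ in its correlation $q$, for $|q|\le\log n/\sqrt D$. The $k$th derivative at $q=0$ is $\mathrm{He}_k(a)\mathrm{He}_k(b)\varphi(a)\varphi(b)$. The third derivative is bounded in absolute value by $C(1+|a|+|b|)^6e^{-(a^2+b^2)/(2+2|q|)}$. Since $qT^2\to0$, this bound integrates to $O(p^2T^6)$ over $a,b\ge t-C/T$. Thus, for $j\ne k$,
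$$\operatorname{Cov}(f_j(w_j),f_k(w_k))=c_1(f_j)c_1(f_k)\Gamma_{jk}+\tfrac12c_2(f_j)c_2(f_k)\Gamma_{jk}^2+O(p^2T^6|\Gamma_{jk}|^3).$$
This is $o(p^2)$, which gives the first bound in (a).

By (4), the matrix of remainders has absolute row sums $O(p\log^5n/\sqrt D)=o(p)$. Also $p^2T^4(\|\Gamma^{(2)}\|+1/D)=o(p)$. So the variance equals
$$\sum_jy_j^2\operatorname{Var}f_j(w_j)+\sum_{j,k}y_jy_kc_1(f_j)c_1(f_k)\Gamma_{jk}+\frac1{2D}\Big(\sum_jy_jc_2(f_j)\Big)^2+o(np). \tag{7}$$
The three terms are $O(np)$, $O(np\lambda_g)$ and $O(np\lambda_g^2T^2)$. This completes (a).

In (b), $\operatorname{Var}f_j(w_j)=\operatorname{Var}f(w)+o(p)$, and differentiating in the shift gives $c_k(f_j)=c_k(f)+O(pT^{k+1}\Delta)$ for $k\le2$. By balance and (4), the third term of (7) is at most
$$Cnp\,\lambda_g^2T^2(\log^{-2}n+T^2\Delta^2)=o(np).$$
If $\iota=0$, the second term is $o(np)$ as well, and we are done.

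If $\iota=1$, the projection of the normalized sum onto linear functions of $g$ is $\langle\beta',g\rangle$, where $\beta'=\sum_jy_jc_1(f_j)\hat g_j/\sqrt{np(1-p)}$. The second term of (7) is at most $np(1-p)\|\beta'\|^2$, so the orthogonal remainder satisfies both claims. Finally,
$$\|\beta'-c_1(f)\beta(y)/\varphi(t)\|^2\le CJ(1+\|\Gamma\|)T^2\Delta^2=o(1).\qquad∎$$

### 4.3 A central limit theorem for fields

We first approximate the edge indicator by the divergence of a function supported near the threshold.

**Lemma 4.3.** *For every $\theta\in(0,1)$ there is a constant $C_0$ such that, for large $n$, there is a smooth $\psi$ supported in $|w-t|\le C_0/T$, with $\psi(t)=1$ and $|\psi^{(k)}|\le C_0T^k$ for $k\le2$, for which $\omega(w)=w\psi(w)-\psi'(w)$ satisfies*
$$\mathbb E\left(\frac{\omega(w)}{\sqrt J}-\frac{\mathbf 1[w\ge t]-p}{\sqrt{p(1-p)}}\right)^2\le\theta^2.$$

*Proof.* Take $\psi(w)=\frac{\varphi(t)}{\varphi(w)}P(\bar\Phi(w)/p)$ for a fixed $P\in C_c^\infty(0,1/\lim p)$ with $P(1)=1$. The support and derivative bounds follow from the tail estimates of Section 3. We have $\omega(w)=\frac{\varphi(t)}pP'(\bar\Phi(w)/p)$, so the expectation equals
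$$\frac1{1-p}\int_0^{1/p}\big((1-p)P'(r)-\mathbf 1[r\le1]+p\big)^2\,dr.$$
Choose $P$ close in $H^1$ to the piecewise linear function through $(0,0)$, $(1,1)$ and $(r_0,0)$. Here $r_0=1/\lim p$ if $\lim p>0$, and $r_0$ is a large constant otherwise. ∎

Fix $\theta$ and $\psi$. Write $\psi_j=\psi(w_j-\Delta_j)$ and $\omega_j=w_j\psi_j-\psi_j'$, and define
$$W_y=\frac1{\sqrt{nJ}}\sum_jy_j\psi_j\hat g_j,\qquad \tilde X(y)=\nabla^*W_y=\frac1{\sqrt{nJ}}\sum_jy_j\omega_j.$$
For balanced $y$ we claim that
$$\mathbb E_s\big(X(y)-\langle\beta(y),g\rangle-\tilde X(y)\big)^2\le\theta^2\sigma(y)^2+o(1). \tag{8}$$
We have $\omega_j=\omega(w_j-\Delta_j)+\Delta_j\psi_j$. By Lemma 4.2(a), the second summands contribute variance $O(\Delta^2)$ to $\tilde X(y)$. Now apply Lemma 4.2(b) to the local function $f=\mathbf 1_{[t,\infty)}-\sqrt{p(1-p)/J}\,\omega$. Since $c_1(\omega)=\mathbb E\psi(w)=O(p)$, we have $c_1(f)/\varphi(t)=1+O(T^{-2})$, which tends to $1$ when $\iota=1$. This proves (8). Lemma 4.2(b) also gives $\mathbb E_sX(y)^2=O(1)$, and hence $\mathbb E_s\tilde X(y)^2=O(1)$.

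Next we describe the hyperplanes that pass near $g$. Let $S(g)=\{j:|w_j-t|\le(C_0+2)/T\}$.

**Lemma 4.4.** *There are $C$ and $\delta_n\to0$ such that, with high probability over the old set and $g$, the set $S=S(g)$ satisfies*
$$|S|+\|v_S\|^2\le Cnp,\qquad \big\|\Gamma_{SS}-\tfrac{t^2}D\mathbf 1\mathbf 1^\top\big\|\le\delta_n. \tag{9}$$

*Proof.* Lemma 4.2(a) bounds $|S|$. Since $v$ is independent of $S$, Chebyshev's inequality bounds $\|v_S\|^2$.

Condition on $g$ and all the $w_j$, and assume $\|g\|^2=(1+o(1))D$. Then
$$\hat g_j=\frac{w_j}{\|g\|^2}\,g+\sqrt{1-w_j^2/\|g\|^2}\;g_j',$$
where the $g_j'$ are independent uniform unit vectors in $g^\perp$. As $|S|=o(D)$, (2) shows that the Gram matrix of $(g_j')_{j\in S}$ is within $o_P(1)$ of the identity. The first summands have Gram matrix $w_Sw_S^\top/\|g\|^2$. Since $w_j=t+O(1/T)$ on $S$, (4) shows that this is within $o(1)$ of $\frac{t^2}D\mathbf 1\mathbf 1^\top$. ∎

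Let $\mathcal G$ be the set of $g$ satisfying (9). With high probability the old set is regular and $\mathcal G$ has Gaussian measure $1-o(1)$. We condition on such an old set, and define the cutoff
$$\chi(g)=\big(1-T\operatorname{dist}(g,\mathcal G)\big)_+.$$
It equals $1$ on $\mathcal G$, and $\|\nabla\chi\|\le T\,\mathbf 1[0<\chi<1]$ almost everywhere.

If $\chi(g)>0$, some $g'\in\mathcal G$ lies within $1/T$ of $g$. The set $S=S(g')$ then satisfies (9) and contains every $j$ for which $\psi_j$ is nonzero near $g$. We restrict all vectors and matrices to this $S$, taking $g'=g$ on $\mathcal G$, and put $\Psi=\operatorname{diag}(\psi_j)$. By (4) and (9),
$$\|\Gamma_{SS}\|\le C,\qquad\text{and every column of }\Gamma_{SS}\text{ has norm }o(1). \tag{10}$$

For balanced $y$, the sum $\sum_jy_j\psi_j$ has mean $o(np)$, because $\mathbb E_s\psi_j=\mathbb E\psi(w)+o(p)$. By Lemma 4.2(a) it is $o_P(np)$. Thus (9) gives
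$$\|\Gamma_{SS}\Psi y_S\|\le o(\|y_S\|)+o_P(\sqrt{np}). \tag{11}$$

**Proposition 4.5** (Gaussian fields). *With high probability over the old set, uniformly over $|s|\le K$, over balanced $y$ with $\|y\|_\infty\le K$, and over $\zeta\in\mathbb R^D$ with $\|\zeta\|\le K$,*
$$\mathbb E_s\,e^{iX(y)+i\iota\langle\zeta,g\rangle}=\exp\big(-\tfrac12\sigma(y)^2-\tfrac12\|\beta(y)+\iota\zeta\|^2\big)+o(1).$$

The uniformity allows $y$ to depend arbitrarily on the old set.

*Proof.* On $\{\chi>0\}$, (9) and (10) give $\|W_y\|\le C/T$. They also show that
$$\langle W_y,\nabla\tilde X(y)\rangle=\frac1{nJ}\sum_jy_j^2\psi_j\omega_j'+\frac1{nJ}\sum_{j,k}y_j\psi_j\Gamma_{jk}y_k\omega_k'$$
is bounded there, since $|\omega_j'|\le CT^2$. The second term is $o_P(1)$ by (11). Integration by parts gives $\mathbb E_s[\psi_j\omega_j']=\mathbb E_s\omega_j^2$. So by Lemma 4.2(a) the first term is $\vartheta\sigma(y)^2+o_P(1)$, where $\vartheta=\mathbb E\omega(w)^2/J$ satisfies $|\sqrt\vartheta-1|\le\theta$.

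Put $\zeta'=\beta(y)+\iota\zeta$. On $\{\chi>0\}$ we have $\langle W_y,\zeta'\rangle=o(1)$, because either $\zeta'=0$ or $T\to\infty$. Let $\phi(r)=\mathbb E_se^{ir\tilde X(y)+i\langle\zeta',g\rangle}$. By the product rule in (3), $\tilde X(y)-\nabla^*(\chi W_y)\to0$ in $L^1$. Integration by parts therefore gives
$$\phi'(r)=-r\vartheta\sigma(y)^2\phi(r)+o(1)\qquad\text{uniformly on }[0,1].$$
Solve this equation, apply (8), and let $\theta\to0$. ∎

### 4.4 The likelihood ratio of one row

**Proposition 4.6.** *Suppose the old set has $n-1$ real vertices. With high probability over the old set, uniformly over $|s|\le K$ and over functions $U(R)\in[-1,1]$ that vanish when $|h(v)|>K$,*
$$\mathbb E_s[U]=\mathbb E_0\big[U\,e^{\lambda sh(v)-\lambda^2s^2/2}\big]+o(1).$$

*Proof.* **A vector field that follows the hyperplanes.** Put $\tilde v_j=v_j\sqrt D/\|g_j\|=(1+o(1))v_j$, so that $b_j'(s)=-\epsilon\tilde v_j$. On $\{\chi>0\}$, (9) gives $\Psi\Gamma\Psi\succeq-o(1)I$. Hence $B=(I+\Psi\Gamma\Psi)^{-1}$ exists and has norm at most $2$. Define
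$$a=B\tilde v,\qquad W=\epsilon\sum_j\psi_ja_j\hat g_j.$$
On the hyperplane $w_j=b_j(s)$ we have $\psi_j=1$, and therefore
$$\langle W,\hat g_j\rangle=\epsilon\big((I+\Psi\Gamma\Psi)a\big)_j=\epsilon\tilde v_j=-b_j'(s).$$
So on $\{\chi>0\}$, every facet of every cell $\{g:R=\text{const}\}$ moves with the normal velocity of $-W$. The field $\chi W$, extended by zero, is Lipschitz. Applying the divergence theorem on each cell gives, for every function $U$ of the row,
$$\frac d{ds}\mathbb E_s[\chi U]=\mathbb E_s[U\,\nabla^*(\chi W)]. \tag{12}$$

**Comparison with $\lambda W_v$.** Let $W^\circ=W-\lambda W_v=\epsilon\sum_j\psi_j(a_j-v_j)\hat g_j$. Restrict to $S$ and put $q=\Gamma\Psi a$. On $\{\chi>0\}$, the norms of $a$, $v$ and $q$ are $O(\sqrt{np})$. The vector $v$ is balanced with high probability, and $a-\tilde v=-B\Psi\Gamma\Psi\tilde v$. So (11) gives
$$\|a-v\|+\|q\|=o_P(\sqrt{np}).$$
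Differentiating $(I+\Psi\Gamma\Psi)a=\tilde v$ shows that the Jacobian of $w\mapsto\Psi(a-v)$ is
$$\operatorname{diag}\big(\psi_j'(a_j-v_j)\big)-\Psi B\big[\operatorname{diag}(\psi_j'q_j)+\Psi\Gamma\operatorname{diag}(\psi_j'a_j)\big].$$
By the column bound in (10), its Frobenius norm is at most $CT(\|a-v\|+\|q\|+o(\|a\|))$.

The matrix with rows $(\hat g_j)_{j\in S}$ has bounded norm, and $\epsilon T\sqrt{np}=O(1)$. Hence $T\|W^\circ\|+\|\nabla W^\circ\|_F$ is bounded on $\{\chi>0\}$ and is $o_P(1)$. By (3) and bounded convergence, $\nabla^*(\chi W^\circ)\to0$ in $L^2$. As in Proposition 4.5, $\nabla^*(\chi W_v)-\chi\tilde X(v)\to0$ in $L^1$. Combining these facts with (5), (6), (8) and $\alpha(v)=1+o(1)$ gives
$$\mathbb E_s\big|\nabla^*(\chi W)-\chi\,(\lambda h(v)-\lambda^2s)\big|\le2\lambda\theta+o(1). \tag{13}$$

**Integration.** For $r$ between $0$ and $s$, consider
$$\mathbb E_r\big[\chi U\,e^{\lambda(s-r)h(v)-\lambda^2(s^2-r^2)/2}\big].$$
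Where $U\ne0$, the exponential is bounded by a constant independent of $\theta$. By (12) and (13), the derivative in $r$ is $O(\theta)+o(1)$. Compare $r=0$ with $r=s$, remove $\chi$ at a cost of $o(1)$, and let $\theta\to0$. ∎

### 4.5 Ghost vertices and the lower bound

Let $K$ be an integer. Round each $v_j$ to $\bar v_j$ using an odd function with at most $K$ values, all in $[-\log K,\log K]$. We choose the rounding so that $\mathbb E(v_j-\bar v_j)^2\to0$ as $K\to\infty$, uniformly in $\rho$.

Take the old set to be $[n-1]$ together with $N$ ghosts. Let $\mathcal D_{N,k}$ consist of the graph on this set and the pairs $(x_j,\bar v_j)$ for $j\le k$.

**Lemma 4.7** (Ghosts and pins). *There are $N<Kn$ and $k\in[K,2K)$ such that, if $R^\circ$ is the row of one further ghost,*
$$I(\bar v;R^\circ\mid\mathcal D_{N,k})+I(\bar v_{n-1};\bar v_{k+1}\mid\mathcal D_{N,k})\le\frac{2\log K}K.$$

*Proof.* We have $\mathcal D_{N+1,k}=(\mathcal D_{N,k},R^\circ)$. By the chain rule, for fixed $k$ the first terms sum over $N$ to at most the entropy of $\bar v$, which is at most $n\log K$. Likewise, for fixed $N$ the second terms sum over $k$ to at most $\log K$. Now average over $N$ and $k$. ∎

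Propositions 4.5 and 4.6 hold for every fixed $K$, uniformly in $N\le Kn$. They therefore also hold for some sequence $K=K_n\to\infty$ with $K_n\le\log n$. Fix this sequence, take $N,k$ from Lemma 4.7, and write $\mathcal D=\mathcal D_{N,k}$.

The new vertex is vertex $n$, with $v_n=s$. In this subsection $\mathbb E_s$ also averages over the old set. When $s=0$, the new vertex is a ghost.

Put $m=\mathbb E[\bar v\mid\mathcal D]$ and $Q=\|m\|^2/n$. Let $v^1,v^2$ be independent samples from the law of $\bar v$ given $\mathcal D$, drawn with fresh randomness. By Pinsker's inequality and exchangeability, the conditional covariance matrix $\Sigma$ of $\bar v$ satisfies $\mathbb E\|\Sigma\|_F^2\le Cn^2\log^5K/K$ for an absolute $C$. Given $\mathcal D$, the second moments of $\langle v^1-m,v^2-m\rangle$ and $\langle v^1-m,m\rangle$ are $\|\Sigma\|_F^2$ and $m^\top\Sigma m$. Also $\|v^1\|^2/n\to1$ in probability. Hence
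$$\text{the Gram matrix of }\tfrac1{\sqrt n}(m,\ v^1-m,\ v^2-m)\text{ is }\operatorname{diag}(Q,1-Q,1-Q)+o_P(1). \tag{14}$$
These vectors have entries at most $2\log K$ in absolute value and coordinate sums $O_P(\sqrt n)$. So Proposition 4.5 applies to each fixed linear combination of them. Pass to a subsequence along which $Q$ converges in law to some $Q_\infty\in[0,1]$.

**Lemma 4.8** (Cavity bound). *Given $(\mathcal D,R)$, every estimator of $v_n$ has mean squared error at least $1-\mathbb EF(\lambda^2Q_\infty)-o(1)$. Every estimator of $x_n$ has error probability at least $\mathbb E\,\mathcal E(\lambda^2Q_\infty)-o(1)$.*

*Proof.* We first work at $s=0$. By Lemma 4.7 and Pinsker's inequality,
$$(\mathcal D,R,\bar v)\text{ and }(\mathcal D,R,v^1)\text{ are within }o(1)\text{ in total variation}. \tag{15}$$
By (6) and Proposition 4.5, $h(\bar v)$ converges in law to $\mathcal N(0,1)$. By (15), so does $h(v^1)$. On the other hand, Proposition 4.5 gives, for every real $r$,
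$$\mathbb E_0e^{irh(v^1)}=e^{-r^2/2}\,\mathbb E\,e^{ir\bar h(v^1)-r^2\|\beta(v^1)\|^2/2}+o(1).$$
Thus $\bar h(v^1)+\|\beta(v^1)\|Z\to0$ in law, for an independent standard Gaussian $Z$. It follows that $\bar h(v^1)$ and $\|\beta(v^1)\|$ are $o_P(1)$.

For vectors supported on the real vertices, the bound $\|\beta\|\le C\sigma$ holds with high probability with $C$ independent of $K$. This gives uniform integrability, and averaging over $v^1$ yields $\|\beta(m)\|=o_P(1)$.

Put $Y=X(m)$. By (14) and Proposition 4.5, $(Q,\ Y,\ h(v^1)-Y,\ h(v^2)-Y)$ converges in law to
$$\big(Q_\infty,\ \sqrt{Q_\infty}\,Z_0,\ \sqrt{1-Q_\infty}\,Z_1,\ \sqrt{1-Q_\infty}\,Z_2\big), \tag{16}$$
where $Z_0,Z_1,Z_2$ are standard Gaussians, independent of each other and of $Q_\infty$.

Fix a continuous compactly supported $\kappa:\mathbb R\to[0,1]$ and define
$$f_s(h)=\kappa(h)\,e^{\lambda sh-\lambda^2s^2/2},\qquad L_s(Y,Q)=\mathbb E_Z\,f_s\big(Y+\sqrt{(1-Q)_+}\,Z\big).$$
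By (16), $\mathbb E_0\prod_{a=1,2}\big(f_s(h(v^a))-L_s(Y,Q)\big)\to0$. This says that the average of $f_s(h(v^1))$ over $v^1$ is within $o(1)$ of $L_s(Y,Q)$ in $L^2$. Also $h(v)-h(\bar v)\to0$ in $L^2$, since $v$ and $R$ are independent at $s=0$. So for any $U=U(\mathcal D,R)\in[0,1]$, Proposition 4.6 and (15) give
$$\mathbb E_s[U]\ \ge\ \mathbb E_s[U\kappa(h(v))]\ =\ \mathbb E_0[Uf_s(h(v))]+o(1)\ =\ \mathbb E_0[U\,L_s(Y,Q)]+o(1). \tag{17}$$
The error is uniform in $U$ and, by equicontinuity, in $s$ on compact sets.

Let $\ell(a,x,s)$ be either loss, $(a-s)^2$ or $\mathbf 1[a\ne x]$. Apply (17) to the loss truncated at a constant $M$, and integrate over the prior of $(x,s)=(x_n,v_n)$. The risk of any estimator is at least
$$\mathbb E_0\ \inf_a\ \mathbb E_{x,s}\big[\kappa(s)\min\{\ell(a,x,s),M\}\,L_s(Y,Q)\big]-o(1).$$
The infimum is a bounded continuous function of $(Y,Q,\lambda,\rho)$, so we may pass to the limit (16).

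Now let $M\uparrow\infty$ and $\kappa\uparrow1$. The infima converge to the infimum of the limit, since we have an increasing family of continuous functions of $a$ on the compact set $[-\infty,\infty]$ or $\{\pm1\}$. Moreover $L_s(Y,Q)\uparrow e^{\lambda sY-\lambda^2s^2Q/2}$, which is the likelihood ratio of $\mathcal N(\lambda Qs,Q)$ against $\mathcal N(0,Q)$. The limit is therefore the Bayes risk of the scalar problem at $\gamma=\lambda^2Q_\infty$, averaged over $Q_\infty$. ∎

**Proposition 4.9.** *Every estimator has $\mathrm{err}(\hat x)\ge\mathcal E(\gamma_*)-o(1)$.*

*Proof.* It suffices to prove this along a further subsequence of any given subsequence, so we may use Lemma 4.8. In the full data $(\mathcal D,R)$, vertices $n-1$ and $n$ play symmetric roles. Hence
$$\mathbb EQ\le\mathbb E\big[\mathbb E[v_{n-1}\mid\mathcal D]^2\big]+o(1)\le\mathbb E\big[\mathbb E[v_n\mid\mathcal D,R]^2\big]+o(1).$$
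By Lemmas 4.8 and 3.1, $q=\mathbb EQ_\infty$ satisfies $q\le\mathbb EF(\lambda_\infty^2Q_\infty)\le F(\lambda_\infty^2q)$. Thus $\lambda_\infty^2q\le\gamma_*$. By convexity of $\mathcal E$, every estimator of $x_n$ from $(\mathcal D,R)$ errs with probability at least $\mathcal E(\gamma_*)-o(1)$.

Now take any $\hat x(G)$. By randomly relabeling the vertices, we may assume that the products $\hat x_ix_i$ are exchangeable. Their average over $j\le k$ then differs from their overall average by at most $k^{-1/2}$ in expectation. So $\hat x_n\operatorname{sign}(\sum_{j\le k}\hat x_jx_j)$ estimates $x_n$ with error probability at most $\mathrm{err}(\hat x)+o(1)$. This estimator uses only $(\mathcal D,R)$, which proves the proposition. ∎

### 4.6 Finding an initial estimate

In this subsection and the next, $1<\lambda_\infty<\infty$, $\rho_\infty>0$, and there are no ghosts. *Efficient* means polynomial time under the hypotheses of Theorem 1.4, and time $2^{o(n)}$ otherwise.

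Call $y$ *centered* if $\sum_jy_j=0$. For a vertex $i$ outside the old set, let $h_i(y)$ be its field and $\tilde h_i(y)=h_i(y)-\mathbb Eh_i(y)$. Expectations here are over vertex $i$ alone. Put
$$A(y)=\lambda\alpha(y),\qquad B(y)^2=\sigma(y)^2+\|\beta(y)\|^2.$$

Apply (5), and Lemma 4.2(b) with $f=\mathbf 1_{[t,\infty)}$. For every centered $y$ on a regular set, by homogeneity,
$$\|\tilde h_i\|_{L^2}\le(1+o(1))\sigma+\lambda|\alpha|+\|\beta\|,\qquad \|v_i\tilde h_i\|_{L^2}\le C\sigma,\qquad \iota\,\big\|\sqrt D\,\mathbb E[\tilde h_i\hat g_i]-\beta\big\|=o(\sigma). \tag{18}$$
Atypical values of $v_i$ are negligible because $|h_i|\le n\sigma$. For the last bound we also used that $\sqrt D\hat g_i-g_i$ has covariance $O(1/D)I$.

If moreover $\|y\|_\infty=O(1)$, Proposition 4.5 gives the following approximation in law, uniformly in $y$ and in unit vectors $\zeta$:
$$\big(x_i,\ v_i,\ \tilde h_i,\ \iota\langle\zeta,g_i\rangle\big)\ \approx\ \big(x,\ v,\ Av+\langle\beta,g\rangle+\sigma Z,\ \iota\langle\zeta,g\rangle\big). \tag{19}$$

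This lets us evaluate a candidate vector without knowing any labels.

**Lemma 4.10** (Validation). *Given $n_1\to\infty$ vertices outside the old set, and a list of $e^{o(n_1)}$ uniformly bounded centered vectors computed from the old set, one can estimate $|A(y)|$ and $B(y)$ to within $o_P(1)$, simultaneously over the list.*

*Proof.* By (19) and Hoeffding's inequality, the modulus of the empirical characteristic function of the fields at a fixed $r$ is, uniformly over the list, within $o_P(1)$ of
$$\phi(r)=|\cos(r\sqrt\rho A)|\,e^{-r^2((1-\rho)A^2+B^2)/2}.$$
For a small constant $r$ we have $\phi(2r)/\phi(r)^4=1-\tan^4(r\sqrt\rho A)$. This determines $|A|$ continuously, and then $\phi(r)$ determines $B$. ∎

**Definition 4.11.** A pair $(\gamma,\xi)$ of positive numbers is *attainable* if there are $K,\delta>0$ with the following property. For every $\eta>0$, an efficient procedure takes the subgraph induced on any prescribed set of at least $(1-\delta)n$ vertices and returns a centered vector $y$ on that set, with $\|y\|_\infty\le K$, such that with probability at least $1-\eta-o(1)$,
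$$|A(y)|\ge1/K,\qquad A(y)^2\ge\gamma B(y)^2,\qquad \|\beta(y)\|\le\xi|A(y)|.$$

**Proposition 4.12.** *Some pair is attainable.*

*Proof.* Since $\lambda_\infty>\max\{1,\lim\lambda_g\}$, we can fix small $\delta,c_0>0$ and a large $C_1$ with
$$r_-:=\max\{1+\lambda_\infty c_0,\ \lim\lambda_g+1/C_1\}+\delta\ <\ r_+:=(1-3\delta)\lambda_\infty.$$
If $\iota=0$ or $p\le\log^{-2}n$, take $L=\lceil C_2\log n\rceil$ and $n_0=C_3L$, for large integers $C_2,C_3$. Otherwise take $L=\lfloor\min\{J^{-1/2},\log n\}\rfloor$ and $n_0=\lfloor n/L\rfloor$. With $k_0=\lfloor\delta L\rfloor$, both choices satisfy $L\to\infty$, $n_0=o(n)$, and
$$\iota JL\to0,\qquad L/n_0\le1/C_3,\qquad (r_-/r_+)^{k_0}\sqrt{n/n_0}\to0. \tag{20}$$

**The iteration.** Set aside $\lceil\sqrt{nn_0}\rceil$ vertices for validation and a seed set $V_0$ of size $n_0$. Split the rest into blocks $V_1,\dots,V_L$ of equal size $n_b$, discarding fewer than $L$ vertices. For each of the $2^{n_0}$ labelings of $V_0$, compute vectors $y^\Lambda$ for all $\Lambda\subseteq[L]$ of *level* $k=|\Lambda|-(L-k_0)\ge0$, as follows.

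- At level $0$, $y^\Lambda$ is the labeling of $V_0$ minus its average.
- At higher levels, $y^\Lambda$ is supported on $\bigcup_{l\in\Lambda}V_l$. On $V_l$ it equals $h_i(y^{\Lambda\setminus l})$ minus the average of these fields over $V_l$.

There are at most $2^{n_0+L}$ vectors, and $y^{\Lambda\setminus l}$ is independent of the block $V_l$. We analyze the correct labeling, conditionally on the latent variables of $V_0$. We will show that some $y^\Lambda$ is likely to satisfy $|\alpha|>c_0\sigma$.

**Test functions.** The initial overlap is too small to absorb the error in (5), so we replace $v$ by functions that obey an exact recursion. Let $\phi_{k_0}(j)=v_j\mathbf 1[j\text{ typical}]$. Going backwards, define
$$\nu_k=\mathbb E[v_i\phi_{k+1}(i)],\qquad \phi_k(j)=\mathbf 1[j\text{ typical}]\,\frac{\mathbb E_i\big[\phi_{k+1}(i)\mathbf 1[i\sim j]\big]}{\nu_k\,\epsilon\,\varphi(t)},$$
where $i$ is an independent vertex. Each $\phi_k(j)$ depends only on $(x_j,z_j,\|g_j\|)$ and is odd in $(x_j,z_j)$.

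We claim that $\phi_k(j)=(1+o(1))v_j$ on typical vertices, uniformly in $k$ and $j$. The density of $\sqrt D\langle\hat g_i,\hat g_j\rangle$ is proportional to $(1-w^2/D)^{(D-3)/2}$. So, given typical lengths, $\langle g_i,g_j\rangle/\sqrt D$ has density $(1+o(1))\varphi(t)$ on $t+O(\Delta)$. The edge probabilities at $v_i$ and $-v_i$ therefore differ by $(2+o(1))\varphi(t)\epsilon v_iv_j$. The claim for $\phi_k$ follows from this using only that $\phi_{k+1}$ is odd and that $v_i\phi_{k+1}(i)\ge0$, so the errors do not accumulate.

In particular $\nu_k=1+o(1)$. For $y$ on typical vertices we have the exact identity
$$\mathbb E[\phi_{k+1}(i)\,h_i(y)]=\lambda\nu_k\langle y,\phi_k\rangle/n. \tag{21}$$

**Three recursions.** Let $\mathcal B_\Lambda$ be the event that $V_0\cup\bigcup_{l\in\Lambda}V_l$ is regular and that $|\alpha(y^{\Lambda'})|\le c_0\sigma(y^{\Lambda'})$ for all $\Lambda'\subseteq\Lambda$ of nonnegative level. Then $\mathcal B_\Lambda\subseteq\mathcal B_{\Lambda\setminus l}$, and the latter event is independent of $V_l$.

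Let $a_0$ be the common value of $\langle y^\Lambda,\phi_0\rangle/n$ at level $0$. Put $a_{k+1}=r_ka_k$, where
$$r_k=\lambda\nu_k(L-k_0+k+1)(n_b-1)/n\ \ge\ r_+.$$
Let $\mathsf e_k,\mathsf s_k,\mathsf b_k$ be the maxima, over $\Lambda$ of level $k$, of the $L^2$ norms of
$$\mathbf 1_{\mathcal B_\Lambda}\big(\langle y^\Lambda,\phi_k\rangle/n-a_k\big),\qquad \mathbf 1_{\mathcal B_\Lambda}\,\sigma(y^\Lambda),\qquad \mathbf 1_{\mathcal B_\Lambda}\|\beta(y^\Lambda)\|.$$

Take $\Lambda$ of level $k+1$ and $l\in\Lambda$. Condition on everything outside $V_l$ and assume $\mathcal B_{\Lambda\setminus l}$. The sums $\sum_{i\in V_l}y_i^\Lambda\phi_{k+1}(i)$ and $\sum_{i\in V_l}y_i^\Lambda\hat g_i$ are unnormalized sample covariances of i.i.d. pairs. Their means are $n_b-1$ times the true covariances. By (18), their variances are at most $Cn_b\,\sigma(y^{\Lambda\setminus l})^2$. Also, $\sum_{i\in V_l}(y_i^\Lambda)^2$ has mean at most $n_b\operatorname{Var}h_i(y^{\Lambda\setminus l})$.

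Sum over $l$, using (18), (21) and the triangle inequality in $L^2$. This gives
$$\begin{aligned}
\mathsf e_{k+1}&\le r_k\mathsf e_k+C\sqrt{L/n}\;\mathsf s_k,\\
\mathsf s_{k+1}&\le(1+\lambda c_0+o(1))\,\mathsf s_k+\mathsf b_k,\\
\mathsf b_{k+1}&\le\lambda_g\mathsf b_k+\big(o(1)+C\iota\sqrt{JL}\big)\,\mathsf s_k.
\end{aligned}$$
Thus $\mathsf s_k+C_1\mathsf b_k$ grows by a factor of at most $r_-$ per level.

With high probability over the seed, $a_0=(\sqrt\rho+o(1))n_0/n$ and $\mathsf s_0+\mathsf b_0\le C\sqrt{n_0/n}$. Since $\mathsf e_0=0$, we obtain
$$\mathsf s_k/a_k\le C(r_-/r_+)^k\sqrt{n/n_0},\qquad \mathsf e_{k_0}/a_{k_0}\le C\sqrt{L/n_0}.$$
By Cauchy–Schwarz, $a_{k_0}\Pr(\mathcal B_{[L]})^{1/2}\le\mathsf e_{k_0}+C\mathsf s_{k_0}$. So (20) gives $\Pr(\mathcal B_{[L]})\le C/C_3+o(1)$, where $C$ does not depend on $C_3$. Taking $C_3$ large in terms of $\eta$, with probability at least $1-\eta-o(1)$ some computed vector has $|\alpha|>c_0\sigma$.

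**Selection.** Normalize each nonzero vector to have $\sigma=1$ and clip its entries at a constant $M$. At most $n/M^2$ entries change, so by Hölder's inequality and $\sum v_j^4\le4n$, the overlap $\alpha$ changes by $O(M^{-1/2})$. Recentering over $V_0\cup\dots\cup V_L$ changes it by $o_P(1)$.

For $M$ large in terms of $c_0$, Lemma 4.10 now selects a bounded centered vector with $|\alpha|\ge c_0/2$. The bounds on its entries, on $\sigma$ and on $\|\beta\|$ do not depend on $\eta$. So some pair is attainable. ∎

### 4.7 Reaching the fixed point

**Proposition 4.13.** *If $(\gamma,\xi)$ is attainable, then so is every $(\gamma',\xi')$ with*
$$\xi'>(1-\rho_\infty)\xi,\qquad \frac1{\gamma'}>\frac1{\lambda_\infty^2F(\gamma)}+\xi'^2.$$

*Proof.* Let $K,\delta$ be the constants for $(\gamma,\xi)$. Take a small $\delta'>0$ and a constant $L$ with $\delta'+1/L<\delta$. Given at least $(1-\delta')n$ vertices, set aside $\lceil\sqrt n\rceil$ for validation and split the rest into blocks $V_1,\dots,V_L$ of size $n_b$.

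For each $l$, run the given procedure on the union of the other blocks, with failure probability $\eta/L$. Call the result $y^l$, with parameters $A_l,B_l,\beta_l$, and put $\gamma_l=A_l^2/B_l^2$. We work on the event that all these runs succeed, so that $\gamma_l\ge\gamma$.

Apply Lemma 4.10 to the vectors $y^l$ and $y^l\pm y^1$. This estimates $|A_l|$ and $B_l$, and lets us flip signs so that all $A_l$ have the same sign. The conclusion is invariant under $y\mapsto-y$, so suppose this sign is positive.

Let $f_l(h)=\mathbb E[v\mid A_lv+B_lZ=h]$, which is odd and increasing. At the argument $A_lv+B_lZ$,
$$\mathbb E[vf_l]=\mathbb Ef_l^2=F(\gamma_l),\qquad \mathbb Ef_l'=\frac{A_l}{B_l^2}\big(1-F(\gamma_l)\big).$$
By Lemma 3.1, $\gamma_l(1-F(\gamma_l))\le F(\gamma_l)$. Hence
$$\|\beta_l\|\,\mathbb Ef_l'\le\xi F(\gamma_l). \tag{22}$$
Let $f_l^M$ be $f_l$ clipped at a large constant $M$. Since $\mathbb Ef_l^4\le3$, clipping changes $f_l$ by $O(1/M)$ in $L^2$. It can only decrease the derivative.

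Define $y_i'=f_l^M(\tilde h_i(y^l))$ for $i\in V_l$. The algorithm uses the estimates of $A_l,B_l$ and the block average of the fields in place of their true values, and it centers the output. These changes move $y'$ by $o_P(\sqrt n)$ in norm, so they change $\alpha,\sigma,\beta$ by $o_P(1)$.

Before the sign flip, $y^l$ is independent of $V_l$, and the flip commutes with the odd function $f_l^M$. So the law of large numbers applies within each block. Put $\bar F=\frac{n_b}n\sum_lF(\gamma_l)\ge(1-2\delta')F(\gamma)$. By (19),
$$\alpha(y')=\bar F+O(1/M)+o_P(1),\qquad \sigma(y')^2\le\bar F+o_P(1).$$
By (19) and Gaussian integration by parts, $\iota\sqrt D\,\|\mathbb E[y_i'\hat g_i]\|\le\|\beta_l\|\,\mathbb Ef_l'+o(1)$ for $i\in V_l$. The contribution of each block to $\beta(y')$ fluctuates by $O_P(\iota\sqrt J)=o_P(1)$. So (22) gives
$$\|\beta(y')\|\le\lambda_g\,\xi\bar F+o_P(1).$$

Since $\lambda_g=(1-\rho)\lambda$, up to errors $O(1/M)+o_P(1)$ we obtain
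$$\frac{\|\beta(y')\|}{A(y')}\le(1-\rho)\xi,\qquad \frac{B(y')^2}{A(y')^2}\le\frac1{\lambda^2\bar F}+(1-\rho)^2\xi^2.$$
Taking $\delta'$ small and $M$ large finishes the proof. ∎

**Corollary 4.14.** *For every $\gamma\in(0,\gamma_*)$, some pair $(\gamma,\xi)$ is attainable.*

*Proof.* By Proposition 4.12 and finitely many applications of Proposition 4.13, for every $\xi>0$ some pair $(\gamma,\xi)$ is attainable. Let $\gamma(\xi)$ be the supremum of such $\gamma$, and suppose it is finite. Proposition 4.13 with $\xi'=\xi$ gives
$$1\le\frac{\gamma(\xi)}{\lambda_\infty^2F(\gamma(\xi))}+\xi^2\gamma(\xi).$$
By Lemma 3.1, $\gamma/(\lambda_\infty^2F(\gamma))$ is strictly increasing and equals $1$ at $\gamma_*$. Hence $\liminf_{\xi\to0}\gamma(\xi)\ge\gamma_*$. ∎

### 4.8 Completing the proofs

*Proof of Theorems 1.3 and 1.4.* The hypotheses of Theorem 1.4 imply $\min\{p,n/d\}\to0$. If $\lambda_\infty\le1$ or $\rho_\infty=0$, then $\mathcal E(\gamma_*)=1/2$, and every estimator achieves this upper bound. So for the upper bounds we may assume $\lambda_\infty>1$ and $\rho_\infty>0$.

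**The case $\lambda_\infty<\infty$.** The lower bound is Proposition 4.9. For the upper bound, take an attainable pair with $\gamma$ close to $\gamma_*$. Compute the sign-aligned vectors $y^l$ as in Proposition 4.13, starting from all $n$ vertices. Label $i\in V_l$ by the sign of $h_i(y^l)$ after subtracting the block average. Label the remaining $o(n)$ vertices arbitrarily. By (19), the error is at most $\mathcal E(\gamma)+\eta+o(1)$, and $\mathcal E$ is continuous.

**The case $\lambda_\infty=\infty$.** For the lower bound, reveal all latent vectors. The labels are then conditionally independent, so every estimator satisfies
$$\tfrac1n\mathbb E|\langle\hat x,x\rangle|\le\mathbb E\big|\mathbb E[x_1\mid v_1]\big|+n^{-1/2}=1-2\bar\Phi(\mu\sqrt d)+n^{-1/2}.$$
This suffices, since $\bar\Phi(\mu\sqrt d)\to\mathcal E(\infty)$.

For the upper bound, fix a large $\lambda_0$ and take the first $n'=\lceil\lambda_0^2/(J\epsilon^2)\rceil=o(n)$ vertices. They induce a sample of $\mathbf G_{n',d}(p,\mu)$ whose total signal-to-noise ratio tends to $\lambda_0$, with the same $\rho$. By (1) we have $\epsilon T\to0$, so $n'p\to\infty$. The remaining hypotheses of either theorem are inherited from $n$.

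By Corollary 4.14 and Lemma 3.1, with probability at least $1-\eta-o(1)$ we efficiently find a vector on these vertices with $A^2/B^2\ge\lambda_0^2-2$. Label every other vertex by the sign of its empirically centered field. By (19), the error is at most $\mathcal E(\lambda_0^2-2)+\eta+o(1)$. This is within $2\eta+o(1)$ of $\mathcal E(\infty)$ once $\lambda_0$ is large. ∎

*Proof of Corollary 1.5.* By Lemma 3.1, $\mathcal E(\gamma_*)<1/2$ exactly when $\lambda_\infty>1$ and $\rho_\infty>0$. Also, $\mathcal E(\gamma_*)=0$ exactly when $\lambda_\infty=\infty$ and $\rho_\infty=1$. ∎
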